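# Rate-Optimal Ranking and Selection over a Continuum of Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contextual ranking and selection (CR&S) spends a simulation budget in advance so that a good design can be named as soon as a context is observed. Its rate-optimal budget allocation is known for finitely many contexts, and is optimal among static allocations. We treat a continuum of contexts in dimension $d\ge2$ and allow all adaptive procedures. We assume that the differences between mean performances are Hölder smooth of order $\beta>1$, that the best designs cross transversally, and that the simulator accepts contexts in a larger cube. A selection is correct if it is within $\delta$ of the best, and $\delta\to0$.

For normal noise and non-integer $\beta$, we determine the locally minimax exponent of the probability of false selection, including its constant. It depends on the means and variances only through the variance-weighted area of the surfaces on which the best design changes. We also quantify how the expected, worst-case and simultaneous measures of false selection differ. At smooth instances strictly inside the Hölder class, every optimal sampling rule converges to one explicit allocation supported on these surfaces. Finally, one sampling algorithm attains the exponent for every $\beta>1$ and all light-tailed noise with unknown continuous variances. Only its final selection step uses the smoothness parameters and the tolerance.

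**Keywords:** simulation optimization, contextual ranking and selection, OCBA, continuous covariates, convergence rate, optimal recovery.

## 1 Introduction

Simulation is often the only practical way to compare designs of a stochastic system, and it is slow. Ranking and selection (R&S) studies how to divide a limited number of replications among the designs. When the best design depends on a context, such as a patient's characteristics, there may be no time to simulate after the context arrives. The replications must then be spent beforehand and divided among contexts as well.

Du, Gao and Chen (2022) formulated this problem for finitely many contexts. They showed that the expected, worst-case and simultaneous probabilities of false selection share one exponential rate. They found the static allocation that maximizes this rate, and an algorithm whose sampling proportions converge to it.

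Two questions remain. The first concerns the context space. Arrival rates, ages and drug effects are continuous, and the finite model handles them by forming categories. Refining the categories does not lead to a useful limit. Wherever the best design changes there are nearly tied contexts, and these drive the rate to zero. The second question concerns attainability. Convergence of the sampling proportions does not imply that an adaptive algorithm achieves the static rate, and for a single context this can be impossible (Goldberger 2026, Li and Wan 2026).

We answer both questions for a continuum of contexts with a small tolerance $\delta$, under the smoothness and transversality assumptions of Section 3. Let $\Gamma_{ij}$ be the surface on which designs $i$ and $j$ are jointly best, and let $\sigma_i$ be the standard deviation of design $i$. The governing quantity is

$$S=\sum_{i<j}\int_{\Gamma_{ij}}(\sigma_i+\sigma_j)^2\,d\mathcal H, \tag{1}$$

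where $\mathcal H$ is $(d-1)$-dimensional surface measure. Our contribution has three parts.

First, for normal noise and non-integer $\beta$, the best rate per replication, in the local minimax sense, is asymptotic to

$$R(\delta)=\frac{C_*\,\delta^{2+(d-1)/\beta}}{2L^{(d-1)/\beta}\,S}. \tag{2}$$

Here $L$ is the Hölder constant, and $C_*$ depends only on $\beta$ and $d$. The three measures share this rate but have prefactors $\delta$, $1$ and $\delta^{-(d-1)/\beta}$. The last prefactor produces a sharp budget threshold for being correct at all contexts at once.

Second, in the same setting, the optimal allocation is unique at smooth instances strictly inside the class. It gives design $i$ the surface density $\sigma_i(\sigma_i+\sigma_j)/S$ on $\Gamma_{ij}$, and gives nothing to the rest of the context space.

Third, we construct a sampling algorithm that attains (2) for all three measures without knowing the surfaces, the variances or the noise distribution. The guarantee is on its actual error probability. It holds for every $\beta>1$ and for light-tailed noise, and the replications can be collected before $\beta$, $L$ and a sufficiently small $\delta$ are chosen.

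## 2 Related Literature

The optimal computing budget allocation (OCBA) approach originates with Chen et al. (2000), and its large-deviations form with Glynn and Juneja (2004). Wu and Zhou (2018) showed that sequential OCBA can lose exponential convergence. Degenne (2023) and Goldberger (2026) proved that in standard finite problems no procedure attains the static rate at every instance. Li and Wan (2026) proved that, with unknown normal variances, every consistent procedure that tracks the static allocation has exponent zero.

For continuous contexts, Shen et al. (2021) give selection guarantees under a linear model, and Du et al. (2024) derive a rate-optimal allocation under a linear model on a grid. Hu and Ludkovski (2017) and Ding et al. (2022) use Gaussian process models, with empirical and consistency results respectively.

The closest nonparametric results come from active learning (Castro and Nowak 2008, Minsker 2012, Locatelli et al. 2018). They determine polynomial rates up to logarithmic factors, and the power of $\delta$ in (2) agrees with them. Results of that precision cannot identify a budget allocation, because a fixed reweighting of the budget along the boundary changes only the constant. Our search along lines crossing the boundary follows an idea of Castro and Nowak, and coarse-to-fine searches appear in Locatelli et al.

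Exact constants for nonparametric regression with a non-adaptive design were found by Korostelev (1993, 1996) and Donoho (1994a, 1994b). The constant $C_*$ and the duality in Lemma 1 belong to that theory of optimal recovery, and we include a proof only for completeness. Sparse perturbations are a standard device for lower bounds in adaptive sensing (Castro 2014). To our knowledge, the exponent (2), the unique allocation and a procedure attaining them are new.

Section 3 gives the model, and Section 4 determines the optimal values of the three measures. Sections 5 and 6 present the allocation rule and the algorithm. Section 7 concludes, and the proofs are in the appendices.

## 3 Preliminaries

There are $k\ge2$ designs. The context lies in $\mathcal X=[0,1]^d$, $d\ge2$, and has a density $p$ bounded away from zero and infinity. The simulator accepts any $x\in\mathcal D=[-1,2]^d$. A replication of design $i$ at $x$ returns $y_i(x)+\epsilon$, and smaller means are better. Write $f_{ij}=y_i-y_j$ and $q=d-1$.

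A *sampling rule* chooses at most $n$ design-context pairs sequentially, using past outputs and possibly randomization. A *selection rule* then returns a measurable map $\hat\imath:\mathcal X\to\{1,\dots,k\}$. Together they form a *procedure*.

For $\beta>1$ let $m=\lceil\beta\rceil-1$, and define

$$[g]_\beta=\sup_{x\ne x'}\frac{\|D^mg(x)-D^mg(x')\|}{|x-x'|^{\beta-m}},$$

using Euclidean distance and the operator norm. Let $\mathcal F$ be the set of measurable $y=(y_1,\dots,y_k)$ on $\mathbb R^d$ whose differences are $C^m$ and satisfy $[f_{ij}]_\beta\le L$.

We fix a reference instance $y^\circ$, with differences $f^\circ_{ij}$, and set

$$\Gamma_{ij}=\{x\in\mathcal X:\ y_i^\circ(x)=y_j^\circ(x)=\min\nolimits_l y_l^\circ(x)\}.$$

**ASSUMPTION 1.** Given the past, the noise has a law that depends only on $(i,x)$. It has mean zero and variance $\sigma_i^2(x)$, where $\sigma_i$ is continuous and positive on $\mathcal D$. For some $c_0>0$, $\mathbb E e^{c_0|\epsilon|}$ is bounded uniformly in $(i,x)$.

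**ASSUMPTION 2.** $y^\circ\in\mathcal F$.

**ASSUMPTION 3.** For $i<j$, $\nabla f^\circ_{ij}\ne0$ on $\Gamma_{ij}$, and $\mathcal H$-almost every point of $\Gamma_{ij}$ is interior to $\mathcal X$ and has exactly two best designs. The number $S$ in (1) is positive.

Assumption 1 covers normal, Bernoulli and exponential outputs. Assumption 2 restricts only the differences, so a component common to all designs can be arbitrarily rough. Assumption 3 takes the place of uniqueness of the best design, which fails wherever the best design changes. It allows junctions at which three or more designs meet.

The constant in (2) is

$$C_*=\inf\Big\{\int_{\mathbb R^q}g^2:\ g(0)=1,\ [g]_\beta\le1\Big\}.$$

Put

$$h=(\delta/L)^{1/\beta},\qquad \lambda=nR(\delta)=\frac{nC_*\delta^2h^q}{2S}. \tag{3}$$

**All limits are taken along an arbitrary fixed sequence of pairs $(n,\delta)$ with $\delta\to0$ and $\lambda\to\infty$.** "Eventually" refers to this sequence. Since $\delta$ may decrease arbitrarily slowly, the classical large-deviations regime followed by $\delta\to0$ is included.

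## 4 The Objective Measures and Their Optimal Rates

The selection at $x$ is *false* if $y_{\hat\imath(x)}(x)>\min_iy_i(x)+\delta$. Let $\mathrm{PFS}(x)$ be the probability of this event. The measures of Du et al. (2022) become

$$\mathrm{PFS}_E=\int_{\mathcal X}\mathrm{PFS}(x)p(x)\,dx,\qquad \mathrm{PFS}_M=\sup_{x\in\mathcal X}\mathrm{PFS}(x),$$

$$\mathrm{PFS}_A=\mathbb P(\text{the selection is false at some }x\in\mathcal X).$$

A procedure that simply announces the best designs of $y^\circ$ makes no error at $y^\circ$. We therefore judge procedures on the neighborhoods

$$\mathcal N_\rho=\{y\in\mathcal F:\ \|f_{ij}-f^\circ_{ij}\|_{C^1(\mathcal D)}\le\rho\text{ for all }i,j\},$$

with the noise laws held fixed. For each measure, let $\mathrm{PFS}^*(\rho)$ be the infimum over all procedures of its supremum over $\mathcal N_\rho$. These procedures may depend on $y^\circ$, the noise laws, $p$, $\beta$, $L$ and $\delta$.

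**THEOREM 1.** *Suppose Assumptions 1–3 hold, the noise is normal, and $\beta>1$ is not an integer. For every $\varepsilon\in(0,1)$ and every sufficiently small $\rho>0$, eventually*

$$\delta\,e^{-(1+\varepsilon)\lambda}\le \mathrm{PFS}^*_E(\rho)\le\delta\,e^{-(1-\varepsilon)\lambda}, \tag{4}$$

$$e^{-(1+\varepsilon)\lambda}\le \mathrm{PFS}^*_M(\rho)\le e^{-(1-\varepsilon)\lambda}, \tag{5}$$

$$\min\{1-\varepsilon,\ \delta^{-q/\beta}e^{-(1+\varepsilon)\lambda}\}\le \mathrm{PFS}^*_A(\rho)\le\delta^{-q/\beta}e^{-(1-\varepsilon)\lambda}. \tag{6}$$

*The lower bounds hold for every $\rho>0$.*

The prefactors have a geometric meaning. Errors occur in a layer of width about $\delta$ around the boundary, and the boundary consists of about $\delta^{-q/\beta}$ patches of diameter $h$. When $\lambda\gg\log(1/\delta)$, the three measures have the same exponent, as they do for finitely many contexts. When $\lambda$ is of order $\log(1/\delta)$, they separate. In particular, let

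$$n_c=\frac{(d-1)\log(1/\delta)}{\beta R(\delta)}$$

and take $n=\lfloor cn_c\rfloor$ for a constant $c>0$. By (6), for small $\rho$, $\mathrm{PFS}_A^*(\rho)$ tends to one if $c<1$ and to zero if $c>1$.

## 5 Rate-Optimal Budget Allocation Rule

Call a sequence of sampling rules *rate-optimal at $y^\circ$* if, for every $\varepsilon>0$, there are selection rules and a $\rho>0$ such that eventually $\sup_{\mathcal N_\rho}\mathrm{PFS}_M\le e^{-(1-\varepsilon)\lambda}$. Its *allocation* $\alpha_i(B)$ is $1/n$ times the expected number of replications of design $i$ at contexts in $B$, under $y^\circ$.

**THEOREM 2.** *Under the conditions of Theorem 1, suppose also that each $f^\circ_{ij}$ is $C^{m+1}$ with $[f^\circ_{ij}]_\beta<L$. Then the allocation of every rate-optimal sequence converges weakly to*

$$\alpha_i^*(dx)=\frac1S\sum_{j\ne i}\sigma_i(x)\big(\sigma_i(x)+\sigma_j(x)\big)\mathbf 1_{\Gamma_{ij}}(x)\,\mathcal H(dx). \tag{7}$$

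The densities $\dot\alpha_i,\dot\alpha_j$ of (7) on $\Gamma_{ij}$ solve

$$\frac{\dot\alpha_i}{\sigma_i}=\frac{\dot\alpha_j}{\sigma_j},\qquad \frac{\sigma_i^2}{\dot\alpha_i}+\frac{\sigma_j^2}{\dot\alpha_j}=S.$$

These are the continuum forms of the within-context and across-context balance conditions of Du et al. (2022). They have a closed-form solution, which involves neither $p$ nor the slopes at which the means cross.

For example, take $d=2$, $y^\circ=(0,\ \tfrac12-x_1,\ \tfrac12-x_2)$ and $\sigma=(1,2,2)$. The boundaries $\Gamma_{12},\Gamma_{13},\Gamma_{23}$ are segments of lengths $\tfrac12,\tfrac12,\tfrac1{\sqrt2}$, so $S=9+8\sqrt2$. Each of the first two receives about 22% of the budget, split 1:2 between its designs. The third receives about 56%, split evenly.

**REMARK 1.** Suppose instead that $\mathcal X$ is cut into cubes of side $O(\delta)$, which are treated as unrelated contexts. At least order $\delta^{-q}$ cubes have a gap of order $\delta$ that exceeds the tolerance. The static finite-context rate is then $O(\delta^{2+q})$. This is smaller than (2) by a factor of order $\delta^{q(1-1/\beta)}$.

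## 6 Selection Algorithm and its Convergence

The algorithm first fits a coarse pilot surface. It places nodes on this surface and moves each node along the normal toward the true boundary. The step lengths shrink geometrically, so mistakes at a fine scale cannot undo the accuracy reached at a coarser one. This is why one run serves every small tolerance.

Let $\psi$ be the centered tensor-product quartic B-spline. It is nonnegative, $C^3$ and compactly supported, and its integer translates reproduce affine functions.

**Boundary Sampling Algorithm.** The inputs are $n$ and an integer $b\ge10$.

1. *Pilot.* Divide $n/b$ replications equally among all designs and all points $g\in b^{-1}\mathbb Z^d\cap\mathcal D$. Let $\bar Y_i(g)$ be the sample mean. Let $s_i^2(g)$ be the average of $\min\{(Y-Y')^2/2,\,b\}$ over disjoint pairs of replications. Set
$$\tilde y_i(x)=\sum_g\bar Y_i(g)\psi(b(x-g)),\qquad \tilde\sigma_i^2(x)=\sum_gs_i^2(g)\psi(b(x-g)),$$
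and $\tilde f_{ij}=\tilde y_i-\tilde y_j$. For each pair $i<j$ define
$$M_{ij}=\{x:\ \operatorname{dist}(x,\mathcal X)\le1/b,\ \ \tilde f_{ij}(x)=0,\ \ \tilde y_i(x)\le\min\nolimits_l\tilde y_l(x)+1/b\},$$
with normal $\nu=\nabla\tilde f_{ij}/|\nabla\tilde f_{ij}|$. Put $\kappa(x)=2^{d+1}$ if a third design $l$ has $\tilde y_l(x)\le\tilde y_i(x)+1/b$, and $\kappa(x)=1$ otherwise.

2. *Tracking.* Let $r_\ell=(3/4)^\ell/b$, and let $J$ be the first level with $r_J\le n^{-1/(d+1)}$. For each pair, let $V_\ell$ be a maximal $r_\ell$-separated subset of $M_{ij}$, and set $t_0=0$ on $V_0$. For $\ell=1,\dots,J$:

   a. For $v\in V_\ell$, let its parent $v^-$ be the nearest point of $V_{\ell-1}$, and put $a_\ell(v)=v+t_{\ell-1}(v^-)\nu(v)$.

   b. Simulate designs $i$ and $j$ on the stencil $a_\ell(v)+r_\ell\{0,\dots,b\}^d$. Divide $n/(b\ell^2)$ replications equally among all pairs, nodes, stencil points and the two designs. Estimate $f_{ij}$ at each stencil point by the difference of sample means.

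   c. Set $t_\ell(v)=t_{\ell-1}(v^-)-r_\ell/2$ if the estimate at $a_\ell(v)$ is positive, and $t_\ell(v)=t_{\ell-1}(v^-)+r_\ell/2$ otherwise.

3. *Main sampling.* Partition $M_{ij}$ into the Voronoi cells of $V_J$, and let $A_v$ be the area of the cell of $v$. Put
$$\tilde S=\sum_{i<j}\sum_{v\in V_J}\kappa(v)A_v(\tilde\sigma_i(v)+\tilde\sigma_j(v))^2.$$
At $x_v=v+t_J(v)\nu(v)$, give design $i$
$$N_i(v)=\big\lceil(1-4/b)\,n\,\kappa(v)A_v\,\tilde\sigma_i(v)(\tilde\sigma_i(v)+\tilde\sigma_j(v))/\tilde S\big\rceil$$
new replications, and treat design $j$ symmetrically. Let $D_v$ be the sample mean of $i$ minus that of $j$.

Equal divisions are rounded down. Nets and ties are determined by fixed measurable rules. If a step is undefined or would exceed the budget, the algorithm stops.

**Selection rule.** The inputs are $\beta,L,\delta,\varepsilon$. Let $K$ be the kernel of Lemma 1(a) in Appendix A, with accuracy $\varepsilon/2$. Put $\Lambda=\log(1/\delta)$ and $\eta=\Lambda^{-(d+3)}$. Let $\ell_1$ and $\ell_2$ be the first levels with $r_{\ell_1}\le h$ and $r_{\ell_2}\le\eta h/3$.

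At a context $x$, the candidate designs are

$$\mathcal C(x)=\{i:\ \tilde y_i(x)\le\min\nolimits_l\tilde y_l(x)+\tau\},\qquad\tau=1/(b\log b).$$

Set $\delta'=\delta$ if $|\mathcal C(x)|\le2$ and $\delta'=\delta/2$ otherwise, and let $h'=(\delta'/L)^{1/\beta}$. Compare each pair $i<j$ of candidates as follows.

Let $u$ be the nearest point of $M_{ij}$ to $x$, and write $x=u+t\nu(u)$. Let $v_0$ be the node whose cell contains $u$.

- If $|t-t_J(v_0)|>\eta h$, then $i$ wins exactly when $t<t_J(v_0)$.
- Otherwise, $i$ wins exactly when the estimate $\hat f(x)$ in (8) is negative.

To define this estimate, let $z\in V_{\ell_2}$ be nearest to $u$, and let $z_1\in V_{\ell_1}$ be nearest to $z$. Let $P_z$ be the polynomial of degree at most $m$ that interpolates the Step 2 estimates at the points $a_{\ell_1}(z_1)+r_{\ell_1}e$, where $e\in\mathbb Z_{\ge0}^d$ and $|e|_1\le m$. Let $\zeta_z(\xi)$ parametrize the pilot surface near $z$ as a graph over its tangent plane, which we identify isometrically with $\mathbb R^q$. Then

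$$\hat f(x)=P_z(x)+\sum_{v\in V_J}w_v\big(D_v-P_z(x_v)\big),\qquad w_v=\int h'^{-q}K(\xi/h')\,\mathbf 1\{\zeta_z(\xi)\in\text{cell of }v\}\,d\xi. \tag{8}$$

Select a candidate with the most wins. If the algorithm stopped early or the rule is undefined, select design 1.

**THEOREM 3.** *Suppose Assumptions 1–3 hold with any $\beta>1$. Run the algorithm with $b\to\infty$ and $b\le\log(1/\delta)$. For every $\varepsilon\in(0,1)$ there is $\rho>0$ such that eventually, for all $y\in\mathcal N_\rho$, the selection rule above satisfies*

$$\mathrm{PFS}_E\le\delta e^{-(1-\varepsilon)\lambda},\qquad \mathrm{PFS}_M\le e^{-(1-\varepsilon)\lambda},\qquad \mathrm{PFS}_A\le\delta^{-q/\beta}e^{-(1-\varepsilon)\lambda}.$$

**REMARK 2.** The algorithm never estimates a rate function. Each comparison pools many replications to detect a small difference, so only the variances enter the exponent.

**REMARK 3.** Theorem 3 does not conflict with Li and Wan (2026). The algorithm reserves a fraction of order $1/b$ of the budget for learning the allocation, and this fraction vanishes only as $\delta\to0$. It suffices because the boundary has to be located only to within $o(h)$, and $h\gg\delta$ when $\beta>1$.

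## 7 Conclusions and Discussion

For smooth differences and transversal crossings, CR&S over a continuum has an exact small-tolerance rate, determined by the weighted boundary area $S$. One adaptive sampling rule attains it for all three measures, and at smooth interior instances the optimal allocation is unique.

The lower bounds and the uniqueness result assume normal noise and non-integer $\beta$, and the selection rule needs $\beta$ and $L$. The results are asymptotic. The tuning was chosen to keep the proofs short, and we make no claim about performance at moderate budgets. The case $\beta\le1$ and tangential crossings remain open.

## A Proof of Theorem 1

The upper bounds follow from Theorem 3 with $b=\lfloor\log(1/\delta)\rfloor$. We give two lemmas and then prove the lower bounds.

**LEMMA 1.** *We have $0<C_*<\infty$, and the following hold for every $\varepsilon\in(0,1)$.*

*(a) There are a bounded, compactly supported $K$ on $\mathbb R^q$ and a number $B\in[0,1)$ such that*

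$$\Big|\int K\varphi-\varphi(0)\Big|\le B[\varphi]_\beta\ \text{ whenever }[\varphi]_\beta<\infty,\qquad (1-B)^2\ge(1-\varepsilon)C_*\|K\|_2^2.$$

*(b) There is a compactly supported $G$ on $\mathbb R^q\times\mathbb R$ with $G(0)=1$, $[G]_\beta\le1$ and $|G(\xi,t)|\le g_0(\xi)$. Here $g_0$ is radial and uniformly continuous, and $\int g_0^2\le(1+\varepsilon)C_*$.*

*Proof.* Subtracting a Taylor polynomial and using equivalence of norms on polynomials shows that, on any unit ball $U$,

$$\max_{j\le m}\sup_U\|D^jg\|\le C\big(\|g\|_{L^2(U)}+[g]_\beta\big). \tag{9}$$

Let $\mathcal G=\{g:g(0)=1,\ [g]_\beta\le1\}$ and $C_A=\inf_{\mathcal G}\int_{|\xi|\le A}g^2$ for $A\ge1$. A dilated smooth bump shows that $C_A\le C_*<\infty$. By (9) and the Arzelà–Ascoli theorem, $C_A$ is attained by some $g_A$. Hence $C_A>0$.

By the same compactness, a subsequence of $g_A$ converges locally, as $A\to\infty$, to some $g\in\mathcal G$ with $\int g^2\le\sup_AC_A$. Thus $C_A\uparrow C_*$, and $g$ attains $C_*$. Averaging over orthogonal maps, we may take $g$ radial.

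(a) Since $\mathcal G$ is convex, $\int_{|\xi|\le A}g_Ag'\ge C_A$ for every $g'\in\mathcal G$. Taking $g'=1$ gives $m_A:=\int_{|\xi|\le A}g_A\ge C_A$. Set $K=g_A\mathbf 1_{|\xi|\le A}/m_A$ and $B=1-C_A/m_A$.

Taking $g'=1\pm(\varphi-\varphi(0))$ proves the bias bound when $[\varphi]_\beta=1$, and shows that the bias is at most $B$ whenever $[\varphi]_\beta\le1$. Scaling gives the general bound. Finally, $(1-B)^2/\|K\|_2^2=C_A$, so a large $A$ suffices.

(b) Let $G_A(\xi,t)=g(\xi)\chi((\xi,t)/A)$, where $\chi$ is a smooth cutoff with $0\le\chi\le1=\chi(0)$. By (9), the derivatives of $g$ up to order $m$ are bounded.

In the Leibniz expansion of $D^mG_A$, the term with no derivative on $\chi$ has Hölder seminorm at most $1+O(A^{m-\beta})$. The other terms are $O(1/A)$ in both the supremum and Lipschitz norms. So $[G_A]_\beta\le1+o(1)$ as $A\to\infty$. Dilating $G_A$ and $|g|$ by a factor $1+o(1)$ gives $G$ and $g_0$. ∎

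**LEMMA 2.** *Suppose $F_n\to F$ in $C^1$ near the support of a continuous, compactly supported $\varphi$, and $\nabla F\neq0$ on that support. Then $\int_{F_n=0}\varphi\,d\mathcal H\to\int_{F=0}\varphi\,d\mathcal H$.*

*Proof.* Use a partition of unity. Near a zero of $F$, the implicit function theorem expresses the zero sets as graphs of functions that converge in $C^1$, and the area formula applies. Away from the zeros of $F$, both integrals eventually vanish. ∎

Fix $\rho>0$ and a small $\varepsilon>0$. In expressions $1+C\varepsilon$, the constant $C$ depends only on $\beta$ and $d$. Positive constants $c,c_1$ may depend on anything that is fixed along the sequence.

**Step 1: a smooth base instance.** Define the disjoint open sets

$$O_{ij}=\{x\in\operatorname{int}\mathcal X:\ \nabla f^\circ_{ij}(x)\ne0,\ \ y_l^\circ(x)>\max(y_i^\circ(x),y_j^\circ(x))\text{ for all }l\ne i,j\}.$$

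By Assumption 3, there are continuous $\chi_{ij}$ with values in $[0,1]$ and compact support in $O_{ij}$ such that

$$\sum_{i<j}\int_{f^\circ_{ij}=0}\chi_{ij}(\sigma_i+\sigma_j)^2d\mathcal H>(1-\varepsilon)S.$$

Mollify the differences at scale $\vartheta$ and multiply them by $1-\vartheta$, keeping $y_1^\circ$ unchanged. This gives an instance $\bar y$ with smooth differences and $[\bar f_{ij}]_\beta\le(1-\vartheta)L$.

For a small fixed $\vartheta$, we have $\bar y\in\mathcal N_{\rho/2}$. By Lemma 2, the finite measure

$$W=\sum_{i<j}\chi_{ij}(\sigma_i+\sigma_j)^2\,\mathcal H|_{\{\bar f_{ij}=0\}}$$

has mass at least $(1-\varepsilon)S$. Its support $\Sigma$ is a compact subset of a smooth hypersurface in $\operatorname{int}\mathcal X$. At each $z\in\Sigma$, one pair $i<j$ is tied under $\bar y$, and all other designs are worse by a fixed margin.

**Step 2: bumps.** Let $\delta_1=(1+2\varepsilon)\delta$ and $h_1=(\delta_1/((1-\varepsilon)L))^{1/\beta}$. For $z\in\Sigma$ put

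$$G_z(x)=\delta_1G(U_z(x-z)/h_1),$$

where $U_z$ is a measurably chosen orthogonal map taking the normal at $z$ to the last axis. Then $[G_z]_\beta\le(1-\varepsilon)L$.

To *insert the bump* $(z,s)$, $s=\pm1$, add $saG_z$ to $y_i$ and subtract $s(1-a)G_z$ from $y_j$. In this appendix $a=\sigma_i(z)/(\sigma_i(z)+\sigma_j(z))$. The following three properties eventually hold for any $a\in[0,1]$.

(P1) *For a large fixed $A'$, inserting into $\bar y$ any bumps whose centers are $2A'h_1$-separated gives an instance in $\mathcal N_\rho$.*

Each difference changes by a sum $T$ of disjointly supported functions $G_z$, with coefficients in $[-1,1]$. We have $\|T\|_{C^1}\to0$ and $\|D^mT\|_\infty=O(h^{\beta-m})$, with constants independent of $A'$. For points in different supports, the Hölder quotient of $D^mT$ is therefore at most $(1-\varepsilon)L$ once $A'$ is large. Hence $[T]_\beta\le(1-\varepsilon)L$.

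Since $\beta-m<1$ and $\bar f_{ij}$ is smooth, its Hölder quotient near $\mathcal X$ is at most $\varepsilon L$ below some fixed distance. Above that distance, the quotient of $T$ is $o(1)\le\vartheta L$. Thus the perturbed differences have seminorm at most $L$.

(P2) *Let $R_z=\{x:|x-z|\le c_1h,\ |\bar f_{ij}(x)|\le\varepsilon\delta\}$, with $c_1$ small. This set has volume at least $c\delta h^q$. After $(z,s)$ is inserted, the only correct selection on $R_z$ is $j$ if $s=1$, and $i$ if $s=-1$.*

By continuity of $G$, we have $G_z>(1+\varepsilon)\delta$ on $R_z$, so $sf_{ij}>\delta$ there. The volume bound holds because $\bar f_{ij}$ is Lipschitz near $\mathcal X$, vanishes on a hypersurface through $z$, and $\delta=o(h)$.

(P3) $\displaystyle\sup_x\int_\Sigma G_z(x)^2\,\mathcal H(dz)\le(1+C\varepsilon)C_*\delta^2h^q=(1+C\varepsilon)\frac{2\lambda S}{n}.$

Only points $z$ within $O(h)$ of $x$ contribute. There $\Sigma$ lies in a graph of slope $o(1)$ over a plane. Since $g_0$ is radial and uniformly continuous, the integral is at most $\delta_1^2h_1^q(\int g_0^2+o(1))$.

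**Step 3: many bumps are hard to detect.** Let $(i_t,x_t)$ be the $t$th sampled pair and $\epsilon_t$ its noise. Let $\Delta_t$ be the change in its mean caused by inserting $(z,1)$. The likelihood ratio for inserting $(z,s)$ into the true instance is $e^{sM(z)-I(z)}$, where

$$M(z)=\sum_t\frac{\Delta_t\epsilon_t}{\sigma_{i_t}^2(x_t)},\qquad I(z)=\sum_t\frac{\Delta_t^2}{2\sigma_{i_t}^2(x_t)}.$$

By the choice of $a$ and continuity of the variances, the $t$th term of $I(z)$ is at most

$$(1+o(1))\frac{G_z(x_t)^2}{2(\sigma_i(z)+\sigma_j(z))^2}.$$

So (P3) gives $\int I\,dW\le(1+C\varepsilon)\lambda S$ on every sample path. By Markov's inequality, for some deterministic $\lambda'=(1+C\varepsilon)\lambda\le2\lambda$,

$$W\{z:I(z)\le\lambda'\}\ge\varepsilon S\quad\text{on every sample path}. \tag{10}$$

Also, $\mathbb Ee^{\theta M(z)-\theta^2I(z)}=1$ for every real $\theta$. Taking $\theta=\pm\varepsilon/4$ gives

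$$\mathbb P(|M(z)|>\varepsilon\lambda,\ I(z)\le2\lambda)\le2e^{-\varepsilon^2\lambda/8}. \tag{11}$$

Call $z$ *hidden* if $I(z)\le\lambda'$ and $|M(z)|\le\varepsilon\lambda$. At a hidden point, both likelihood ratios are at least $e^{-\lambda''}$, where $\lambda''=\lambda'+\varepsilon\lambda$.

**Step 4: the worst-case measure.** By (10), (11) and Fubini's theorem, some $z$ is hidden with probability at least $c$ under $\bar y$. By (P2), any selection at $z$ is false for at least one of the two bumps $(z,\pm1)$. Changing measure, the sum of their values of $\mathrm{PFS}(z)$ is at least $ce^{-\lambda''}$.

**Step 5: the expected and simultaneous measures.** Here we need many bumps. Their positions must be random, since an adaptive procedure could concentrate its replications at known positions.

Tile $\mathbb R^d$ by cubes whose side is a large fixed multiple of $h_1$. The *core* of a cube consists of its points at distance at least $A'h_1$ from its boundary. A bump centered in a core is supported in that cube. By averaging over translations of the tiling, we can arrange that the cores miss at most $\varepsilon S/4$ of the mass of $W$.

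Let $\mu=h^{-q}/\lambda$. Independently, each cube receives at most one bump. It receives $(z,s)$, with $z$ in its core, with probability element $\tfrac12\mu W(dz)$, and is empty otherwise. Each cube has $W$-mass $O(h^q)$, so it is occupied with probability $O(1/\lambda)$. Let $\omega$ be the set of bumps. By (P1), this defines a prior on $\mathcal N_\rho$. Probabilities below include this prior.

Let $Z$ be the set of hidden points in cores of empty cubes. The occupied cubes have expected $W$-mass $o(1)$. Together with (10) and (11), this gives

$$\mathbb P(W(Z)\ge\varepsilon S/2)\to1. \tag{12}$$

For any nonnegative $\varphi(z,s,\omega)$, which may also depend on the data,

$$\mathbb E\sum_{(z,s)\in\omega}\varphi(z,s,\omega)\ \ge\ \frac{\mu e^{-\lambda''}}2\,\mathbb E\int_Z\sum_{s=\pm1}\varphi\big(z,s,\omega\cup\{(z,s)\}\big)\,W(dz). \tag{13}$$

To see this, fix a cube and condition on the bumps in the other cubes. Change measure from the instance with $(z,s)$ in this cube to the instance with this cube empty. Restrict to hidden $z$, use that the prior probability of an empty cube is at most one, and sum over cubes.

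For $\mathrm{PFS}_E$, let $\varphi$ be the $p$-mass of the part of $R_z$ on which the selection is false. These regions are disjoint for different bumps, so the left side of (13) is at most the prior average of $\mathrm{PFS}_E$. By (P2), the sum over $s$ on the right is at least $c\delta h^q$. By (12), the prior average is at least $c\delta e^{-\lambda''}/\lambda$.

For $\mathrm{PFS}_A$, let $\varphi$ indicate that the selection is false at $z$ and correct everywhere outside the cube of $z$. At most one bump has $\varphi=1$, so the left side of (13) is at most the prior average $P_A$ of $\mathrm{PFS}_A$. If the selection is correct everywhere under $\omega$, then for each $z\in Z$ at least one sign gives $\varphi=1$ on the right. Hence

$$P_A\ge c\mu e^{-\lambda''}(1-P_A-o(1)).$$

So either $P_A\ge1-\varepsilon$, or $P_A\ge c\delta^{-q/\beta}e^{-\lambda''}/\lambda$.

Eventually $c/\lambda\ge e^{-\varepsilon\lambda}$, and all estimates are uniform over procedures. This proves the three lower bounds with $1+C\varepsilon$ in the exponent. Since $\varepsilon$ is arbitrarily small, the theorem follows. ∎

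## B Proof of Theorem 2

By compactness of $\mathcal D$, it suffices to identify every subsequential weak limit $(\alpha_1,\dots,\alpha_k)$. Its total mass is at most one.

Fix a pair $i<j$, a constant $a\in[0,1]$, a small $\varepsilon$, and a continuous $\chi\ge0$ with compact support in $O_{ij}$. The additional hypothesis allows us to use Step 2 of Appendix A with $\bar y=y^\circ$ and $\Sigma=\Gamma_{ij}\cap\operatorname{supp}\chi$.

Use the selection rules supplied by rate-optimality. By (P1), (P2), (11) and a change of measure, uniformly in $z\in\Sigma$,

$$\mathbb P_{y^\circ}\big(I(z)\le(1-3\varepsilon)\lambda\big)\le o(1)+e^{(1-2\varepsilon)\lambda}\cdot2e^{-(1-\varepsilon)\lambda}\to0.$$

Thus $\mathbb E_{y^\circ}I(z)\ge(1-3\varepsilon-o(1))\lambda$. Integrate this against $\chi\,d\mathcal H$, and apply (P3) and uniform continuity of $\chi$. Passing to the weak limit and then letting $\varepsilon\to0$ gives

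$$\frac1S\int_{\Gamma_{ij}}\chi\,d\mathcal H\le\int\chi\frac{a^2}{\sigma_i^2}\,d\alpha_i+\int\chi\frac{(1-a)^2}{\sigma_j^2}\,d\alpha_j.$$

Since $\chi$ is arbitrary, this is an inequality between measures on $O_{ij}$. Let $\dot\alpha_i,\dot\alpha_j$ be the densities of the absolutely continuous parts of $\alpha_i,\alpha_j$ with respect to $\mathcal H$ on $\Gamma_{ij}\cap O_{ij}$. Taking rational $a$ first, we obtain almost everywhere

$$\frac{a^2\dot\alpha_i}{\sigma_i^2}+\frac{(1-a)^2\dot\alpha_j}{\sigma_j^2}\ge\frac1S\qquad\text{for all }a\in[0,1]. \tag{14}$$

The choice $a=\sigma_i/(\sigma_i+\sigma_j)$ gives $\dot\alpha_i+\dot\alpha_j\ge(\sigma_i+\sigma_j)^2/S$. Integrated over the disjoint sets $\Gamma_{ij}\cap O_{ij}$, these lower bounds already sum to one. Hence equality holds almost everywhere, and the limit has no other mass.

This value of $a$ is therefore an interior minimizer of the left side of (14). Setting the derivative to zero gives $\dot\alpha_i/\sigma_i=\dot\alpha_j/\sigma_j$, and (7) follows. ∎

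## C Proof of Theorem 3

It suffices to prove the bounds along any sequence $y\in\mathcal F$ whose differences converge in $C^1(\mathcal D)$ to those of $y^\circ$. Indeed, if no $\rho$ worked, a diagonal choice would give such a sequence violating the bounds along a subsequence.

Let $\gamma=\min(\beta-1,1)$. By (9), the $f_{ij}$ are bounded in $C^{1,\gamma}(\mathcal D)$. All statements below hold eventually, with constants and $o(1)$ terms uniform over the stated events. We omit the indices $ij$ when the pair is fixed.

Let $\mathcal E_1$ be the event that, for all designs and pilot points,

$$|\bar Y_i(g)-y_i(g)|\le b^{-2},\qquad |s_i^2(g)-\mathbb Es_i^2(g)|\le b^{-1}.$$

**LEMMA 3.** *On $\mathcal E_1$ the following hold.*

*(a) We have $\tilde\sigma_i\to\sigma_i$ uniformly near $\mathcal X$, $|V_\ell|\le Cr_\ell^{-q}$ and $\tilde S\le S+o(1)$. For every $t>0$, the set $\{x\in\mathcal X:i,j\in\mathcal C(x),\ |f_{ij}(x)|\le t\}$ has volume at most $Ct$.*

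*(b) For $u\in M$, the function $t\mapsto f(u+t\nu(u))$ has derivative at least $c$ on $|t|\le3/b$, and has a zero $t^*(u)=o(1/b)$. The function $t^*$ is $o(1)$-Lipschitz on $M$, and $\Phi(u)=u+t^*(u)\nu(u)$ is 2-Lipschitz.*

*(c) For $z\in M$ there is a linear map $E_z:\mathbb R^q\to\mathbb R^d$ with $\|E_z\|\le1+o(1)$ such that, whenever $|\xi|\le1/b$ and $\zeta_z(\xi)\in M$,*

$$|\Phi(\zeta_z(\xi))-\Phi(z)-E_z\xi|\le b^\gamma|\xi|^{1+\gamma}.$$

*(d) The set $\mathcal C(x)$ contains every best design at $x$. If $i,j\in\mathcal C(x)$, then $\tilde f_{ij}$ has a zero within $C\tau$ of $x$. For any fixed $C'$, all its zeros within $C'\tau$ of $x$ belong to $M_{ij}$, and they have $\kappa=2^{d+1}$ if $|\mathcal C(x)|\ge3$.*

*Proof.* The spline reproduces affine functions. Subtracting a first-order Taylor polynomial of $f$ therefore gives, on a fixed neighborhood of $\mathcal X$,

$$|\tilde f-f|\le Cb^{-1-\gamma},\quad|\nabla\tilde f-\nabla f|\le Cb^{-\gamma},\quad\|D^2\tilde f\|\le Cb^{1-\gamma},\quad\|D^3\tilde f\|\le Cb^{2-\gamma}. \tag{15}$$

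(a) Assumption 1 gives $\mathbb Es_i^2(g)-\sigma_i^2(g)\to0$ uniformly, and hence $\tilde\sigma_i\to\sigma_i$.

By (15) and compactness, both $M_{ij}$ and $\{x:i,j\in\mathcal C(x)\}$ lie within $o(1)$ of $\Gamma_{ij}$. They are empty if $\Gamma_{ij}$ is empty. Cover $\Gamma_{ij}$ by finitely many fixed open boxes, on each of which one partial derivative of $f^\circ$ is bounded away from zero. The same is then true of $f$ and $\tilde f$. This gives the volume bound. It also places $M$ in finitely many Lipschitz graphs with bounded constants, which bounds $|V_\ell|$.

Points of $M$ with $\kappa>1$ lie within $o(1)$ of the compact null set $T\subset\Gamma_{ij}$ on which at least three designs are best. Choose a continuous $\varphi\ge0$, supported close to $\Gamma_{ij}$, that is at least $(\sigma_i+\sigma_j)^2$ near $\Gamma_{ij}$ and at least $2^{d+1}(\sigma_i+\sigma_j)^2$ near $T$. The cell diameters tend to zero, so this pair contributes at most $(1+o(1))\int_{\tilde f=0}\varphi\,d\mathcal H$ to $\tilde S$. Apply Lemma 2, and then shrink the neighborhoods using dominated convergence. This gives $\tilde S\le S+o(1)$.

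(b), (c) Fix $z\in M$. On $|x|\le10$, define $F(x)=bf(z+x/b)$ and $\tilde F(x)=b\tilde f(z+x/b)$. By (15), they differ by $o(1)$ from the linear function $\nabla\tilde f(z)\cdot x$, in $C^{1,\gamma}$ and $C^3$ respectively. Also $|\nabla\tilde f(z)|\ge c$.

By the implicit function theorem, over the tangent ball of radius 2 the zero set of $\tilde F$ is a graph that is $o(1)$ in $C^3$. Its unit normal is constant up to $o(1)$ in $C^2$. Consider the value of $F$ at signed normal distance $t$ from the graph point over $\xi$. As a function of $(\xi,t)$, $|t|\le3$, it differs from $|\nabla\tilde f(z)|\,t$ by $o(1)$ in $C^{1,\gamma}$. A second application of the theorem shows that its zero in $t$ is $o(1)$ in $C^{1,\gamma}$ as a function of $\xi$.

Undoing the scaling proves (c), and proves (b) with the Lipschitz bounds restricted to distances at most $1/b$. At larger distances those bounds follow from $t^*=o(1/b)$.

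(d) The first claim follows from $|\tilde f-f|=o(\tau)$. If $i,j\in\mathcal C(x)$, then $|\tilde f_{ij}(x)|\le\tau$, and moving along the distinguished coordinate of a box reaches a zero within $C\tau$. The remaining claims hold because all pilot differences are uniformly Lipschitz and $\tau=o(1/b)$. ∎

On $\mathcal E_1$ the algorithm respects its budget. Steps 1 and 2 use at most $3n/b$ replications, and rounding in Step 3 costs $O(n^{q/(d+1)})\le n/b$. Every height satisfies $|t_\ell|\le3/(2b)$, so all simulated contexts lie in $\mathcal D$.

By (3), $n^{-1/(d+1)}\le Ch^{(2\beta+q)/(2+q)}=o(\eta h)$, because $\beta>1$. Hence $1\le\ell_1\le\ell_2\le J$, and $\ell_2=O(\Lambda)$. Since $h=o(\tau)$, Lemma 3(d) shows that $x-u$ is indeed normal to $M$ in the selection rule. It also shows that the surface patch used in (8) lies in $M$.

Let $\mathcal E$ be the event that $\mathcal E_1$ holds and that:

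- for $\ell\le\ell_2$, every estimate at a point $a_\ell(v)$ has error at most $r_\ell/b$;
- every stencil estimate at level $\ell_1$ has error at most $\Lambda^{d+2}\delta$.

**LEMMA 4.** *We have $\mathbb P(\mathcal E^c)\le e^{-\lambda\Lambda^2}$. On $\mathcal E$,*

$$|a_\ell(v)-\Phi(v)|\le\tfrac32r_\ell\quad(1\le\ell\le\ell_2,\ v\in V_\ell), \tag{16}$$

$$|t_J(v)-t^*(u)|\le\eta h\quad(v\in V_J,\ u\text{ in the cell of }v). \tag{17}$$

*Proof.* By Bernstein's inequality, a mean of $N$ replications has error above $t\le1$ with probability at most $2e^{-cNt^2}$. Together with Hoeffding's inequality for $s_i^2$, this gives $\mathbb P(\mathcal E_1^c)\le Cb^d\exp(-cn/b^{d+5})$.

On $\mathcal E_1$, each stencil point at a level $\ell\le\ell_2$ receives at least $cnr_\ell^q\Lambda^{-(d+3)}$ replications per design. Given the earlier data, the two kinds of estimate therefore fail with probabilities at most

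$$4\exp\big(-c\lambda\,\eta^{d+1}(h/\delta)^2\Lambda^{-(d+5)}\big)\quad\text{and}\quad4\exp(-c\lambda\Lambda^{d+1}).$$

The factor $(h/\delta)^2$ grows as a positive power of $1/\delta$, and $d+1\ge3$. There are at most $\delta^{-C}$ estimates, so a union bound proves the first claim.

We show by induction that $|t_\ell-t^*|\le r_\ell$ on $V_\ell$ for $\ell\le\ell_2$. This holds at level 0 by Lemma 3(b). At level $\ell$, the starting error $e=t_{\ell-1}(v^-)-t^*(v)$ satisfies

$$|e|\le(1+o(1))r_{\ell-1}\le\tfrac32r_\ell,$$

which is (16). If $|e|\ge r_\ell/2$, then $|f(a_\ell(v))|\ge cr_\ell/2>r_\ell/b$. The step then has the correct direction, and the new error is at most $r_\ell$. If $|e|<r_\ell/2$, either direction leaves an error of at most $r_\ell$.

A node of $V_J$ lies within $4r_{\ell_2}$ of its ancestor at level $\ell_2$. The later steps change the height by at most $\tfrac32r_{\ell_2}$ in total, whatever their directions. By Lemma 3(b), the left side of (17) is at most $(\tfrac52+o(1))r_{\ell_2}\le\eta h$. ∎

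**LEMMA 5.** *On $\mathcal E$, a comparison decided by the sign of $t-t_J(v_0)$ is correct. For any other comparison,*

$$|\hat f(x)-f(x)-\Xi|\le(B+o(1))\delta',\qquad \Xi=\sum_vw_v(D_v-f(x_v)). \tag{18}$$

*Let $\lambda_1=(1-\varepsilon/2)\lambda$ and $\theta=2\lambda_1/((1-B)\delta')$. Conditionally on Steps 1 and 2,*

$$\mathbb Ee^{\pm\theta\Xi}\le e^{(1+o(1))\lambda_1}. \tag{19}$$

*Proof.* The first claim follows from (17) and the monotonicity in Lemma 3(b). In the other case, (17) and Lemma 3(b) give $|x-\Phi(z)|\le3\eta h$.

*Bias.* Put $g=f-P_z$, so that $[g]_\beta\le L$. Let $P$ be the Taylor polynomial of $f$ of degree $m$ at $a_{\ell_1}(z_1)$. By (16), this point is within $Ch$ of $\Phi(z)$. Within distance $O(h)$ of it, $|f-P|\le C\delta$ and $|\nabla(f-P)|\le C\delta/h$.

At the interpolation points, $|P-P_z|\le C\Lambda^{d+2}\delta$. These points form a fixed unisolvent set, scaled by $r_{\ell_1}\in(3h/4,h]$. Therefore

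$$|\nabla g|\le C\Lambda^{d+2}\delta/h\quad\text{within distance }O(h)\text{ of }\Phi(z).$$

Moving an argument of $g$ by $O(\eta h)$ in this region changes its value by $O(\delta/\Lambda)=o(\delta)$.

Suppose $\xi=O(h)$ and $\zeta_z(\xi)$ lies in the cell of $v$. By (17) and Lemma 3(b), (c),

$$|x_v-\Phi(z)-E_z\xi|\le C\eta h+Cb^\gamma h^{1+\gamma}\le C\eta h.$$

Consequently,

$$\hat f(x)-f(x)-\Xi=\sum_vw_vg(x_v)-g(x)=\int K(\xi)\,g(\Phi(z)+h'E_z\xi)\,d\xi-g(\Phi(z))+o(\delta).$$

The function $\xi\mapsto g(\Phi(z)+h'E_z\xi)$ has seminorm at most $L(h'\|E_z\|)^\beta\le(1+o(1))\delta'$. Lemma 1(a) now gives (18).

*Noise.* Projection onto the tangent plane does not increase area. Thus $|w_v|\le Ch^{-q}A_v$, and the Cauchy–Schwarz inequality gives

$$\sum_{v:A_v>0}w_v^2/A_v\le h'^{-q}\|K\|_2^2.$$

By Step 3 and Lemma 3(a), $\operatorname{Var}D_v\le(1+o(1))S/(n\kappa(v)A_v)$.

At every node with $w_v\ne0$ we have $\kappa(v)\delta'^2h'^q\ge\delta^2h^q$. This is immediate if $\delta'=\delta$. If $\delta'=\delta/2$, it follows from Lemma 3(d) and $2+q/\beta\le d+1$. Using (3) and Lemma 1(a),

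$$\operatorname{Var}\Xi\le(1+o(1))\frac{\delta'^2C_*\|K\|_2^2}{2\lambda}\le(1+o(1))\frac{(1-B)^2\delta'^2}{2\lambda_1}.$$

Each replication enters $\Xi$ with a coefficient of size at most $C/(nh^q)$, and $\theta\le Cn\delta h^q$. Their product is $O(\delta)$. By Assumption 1, $\log\mathbb Ee^{t\epsilon}=(1+o(1))\sigma_i^2(x)t^2/2$ uniformly as $t\to0$. The Step 3 replications are conditionally independent, so

$$\log\mathbb Ee^{\pm\theta\Xi}\le(1+o(1))\,\theta^2\operatorname{Var}\Xi/2\le(1+o(1))\lambda_1.\qquad∎$$

*Proof of Theorem 3.* Condition on an outcome of Steps 1 and 2 in $\mathcal E$. A candidate with the most wins beats every other candidate either directly or through one intermediate candidate (Landau 1953). Otherwise, that other candidate would have more wins.

Since $\mathcal C(x)$ contains a best design, a false selection at $x$ requires a wrong comparison with $|f_{ij}(x)|>\delta'$. With two candidates this is immediate. With more, it holds for one of the at most two comparisons leading from the selected design to a best design.

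By Lemma 5 and Markov's inequality, such a comparison is wrong with conditional probability at most

$$\exp\big(-(1-o(1))\lambda_1-\theta(|f_{ij}(x)|-\delta')\big)\le\exp\Big(-(1-o(1))\lambda_1-\frac{(|f_{ij}(x)|-\delta)_+}{\delta}\Big). \tag{20}$$

Summing over pairs bounds the conditional probability of false selection at $x$ by $Ce^{-(1-o(1))\lambda_1}$. Integrating (20) with the volume bound of Lemma 3(a) bounds the conditional value of $\mathrm{PFS}_E$ by $C\delta e^{-(1-o(1))\lambda_1}$. Since $\mathbb P(\mathcal E^c)\le\delta e^{-\lambda}$ and $\lambda\to\infty$, the first two assertions follow.

Finally, $\Xi$ depends on $x$ only through the pair, the center $z\in V_{\ell_2}$ and $\delta'$. There are at most $C(\eta h)^{-q}$ such combinations. By (18), a false selection anywhere forces $|\Xi|\ge(1-B-o(1))\delta'$ for one of those in use. Hence

$$\mathrm{PFS}_A\le C\eta^{-q}\delta^{-q/\beta}e^{-(1-o(1))\lambda_1}+e^{-\lambda\Lambda^2}.$$

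If $\lambda\le q\Lambda/\beta$, the asserted bound on $\mathrm{PFS}_A$ is at least one. Otherwise $\eta^{-q}=e^{o(\lambda)}$, and the last display implies it. ∎
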